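# MUSH: MUltilevel Sketching Hashing in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketching-based hashing learns its hash functions from a matrix $B\in\mathbb R^{\ell\times d}$ that summarizes a stream $A\in\mathbb R^{n\times d}$ in one pass and $O(d\ell)$ space. The FROSH method of Chen, King and Lyu reaches covariance error $\widetilde O(\|A\|_F^2/\ell)$ in time $\widetilde O(nd+n\ell^2)$ when $n\ge(\ell d)^{3/2}$. Later work removes this condition at an additive cost of $\widetilde O(d\ell^3)$. We give a multilevel linear sketch that runs on every stream in expected time $\widetilde O((nd+d\ell^{3/2})\ell^\eta)$, for any fixed $\eta>0$. Apart from a negligible additive term, its error is $O(\|A-A_k\|_F^2/\ell)$ with $k=\lfloor\sqrt\ell\rfloor$. When $d\ge\ell^t$, the exponent $3/2$ falls to $1+1/(t+1)$. We also prove that algorithms built from row operations, as Frequent Directions and FROSH are, need $\widetilde\Omega(d\ell^2)$ time. Finally, the sketch supports deletions whenever the surviving rows are sufficiently numerous and incoherent.

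## 1 INTRODUCTION

Nearest neighbor search becomes much cheaper once data points are replaced by short binary codes. The codes can come from random projections [4], or from projections learned from the data. Online Sketching Hashing (OSH) [15] learns them from an unlabeled stream. It maintains a small matrix $B$ with $B^TB\approx A^TA$ and hashes along the leading right singular vectors of $B$. Most of its training time goes into maintaining $B$, and FROSH [5] accelerates this step by randomly compressing the stream first.

Random compression has a basic limit. To keep the error below $\|A\|_F^2/\ell$ it must retain about $\ell^2$ rows, and all of them must then be sketched at rank $\ell$. This leads to the additive term $d\ell^3$ in Huang's algorithms [14], which have the best published bounds known to us. Even a linear-time matrix product would reduce this term only to $d\ell^2$. For streams of fewer than $\ell^2$ rows, compression gives no help.

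In this paper we go polynomially below $d\ell^2$. We make three contributions.

- First, we introduce a MultiLevel Sketch (MLS) in which the number of rows processed at rank $r$ is inversely proportional to $r$. Most of the stream then meets only thin matrix products, which take almost linear time. For dense data the total time is almost linear in the input once $n\ge\ell^{3/2}$, and we give a corresponding bound for sparse data.
- Second, MLS is linear, so it supports deletions and centering at query time. This yields the hashing method MUSH.
- Third, we prove that $\Omega(\ell^2/\log\ell)$ row operations are necessary. Hence no rearrangement of sampling, Hadamard transforms and shrinking steps at the level of rows can match our bound.

Section 2 covers earlier methods and tools. Section 3 gives the algorithms, their guarantees and the proofs. Section 4 compares running times and proves the lower bound, and Section 5 concludes.

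**Notation.** We write $a^i$ for the $i$-th row of $A$, $\sigma_i(A)$ for its $i$-th singular value (zero beyond the rank), and $A^\dagger$ for its pseudoinverse. We put
$$T_k(A)=\|A-A_k\|_F^2=\sum_{i>k}\sigma_i^2(A).$$
Rows carry identifiers in $[N]$. Without deletions, we take $N=11(n+\ell)$. The failure probability is $\delta$, and $q$ is an even integer equal to a sufficiently large constant times $\ln(Nd/\delta)$. We assume $4q\le\ell\le d$. For smaller $\ell$, Frequent Directions already takes $\widetilde O(nd)$ time. The symbol $\widetilde O$ hides factors polylogarithmic in $N,d,1/\delta$, and also in $2+\|A\|_F^2/\zeta$ when a tolerance $\zeta$ is present.

Streams are independent of the algorithm's randomness. We count real arithmetic operations and stored numbers, and Gaussian variables are drawn at unit cost. As usual in this literature, eigendecompositions are treated as exact. One of order $r$ is charged $O(r^2)$ space and polylogarithmically many $r\times r$ products, the number needed for inverse-polynomial backward error [3].

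## 2 RELATED WORK

### 2.1 ONLINE SKETCHING HASHING AND FROSH

Let $\mu$ be the mean row of $A$. OSH hashes a point $a$ to $\operatorname{sgn}((a-\mu)W)$. Up to a rotation, the columns of $W$ are the leading right singular vectors of a sketch of $A-\mu$.

FROSH computes this sketch by Faster Frequent Directions (FFD), which compresses blocks of $\Theta(d)$ rows with randomized Hadamard transforms. Theorem 1 of [5] gives time $\widetilde O(nd+n\ell^2)$, space $O(d\ell)$, and
$$\|A^TA-B^TB\|_2\le\widetilde O(1/\ell+\Gamma)\,\|A\|_F^2 .$$
Here $\Gamma=O(1/\ell)$ once $n=\Omega((\ell d)^{3/2})$. The proof assumes that the blocks have comparable Frobenius norms. The journal version [6] keeps these bounds and adds a distributed implementation.

### 2.2 FREQUENT DIRECTIONS AND LINEAR SKETCHES

Frequent Directions (FD) [16, 11] has error $T_k(A)/(\ell-k)$ for every $k<\ell$. It uses $O(d\ell)$ space and $O(nd\ell)$ time. The sparse version [10] takes $\widetilde O(\operatorname{nnz}(A)\ell+n\ell^2)$ time. AeroSketch [26] treats sliding windows and related models at $\widetilde O(d\ell)$ time per row.

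Huang [14] obtains error $O(T_k(A)/\ell)$ for a prescribed $k$ in time $O(ndk)+\widetilde O(d\ell^3)$. He also gives a sparse variant and relates the leading term to matrix multiplication. His method removes a low-rank head, samples the remainder by squared row norms [20], and runs FD on the sample. We borrow the idea of head removal.

The Nyström sketch [22] stores $A^TA\Omega$ for a random $\Omega$ with $O(\ell)$ columns. It allows deletions, but its direct update costs $\Theta(\ell)$ operations per nonzero entry.

MLS also uses randomized range finding [13], reconstruction from a second independent sketch [7], and ridge leverage scores [8]. Its telescoping estimator follows multilevel Monte Carlo [12], and reducing variance by low-rank deflation is the idea behind Hutch++ [18].

### 2.3 FAST RECTANGULAR MULTIPLICATION

For $1\le k\le\ell$, let $\mathsf M(k)\ge d\ell$ bound the time of a matrix product whose three dimensions are $d,\ell,k$, in any order, using $O(d\ell)$ space. Let $\omega(a,b,c)$ be the tensor rank exponent of products with dimensions $z^a,z^b,z^c$. The next result extends the bound $\omega\le9/4$ of [19].

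**Fact 1** (Uznański [23, Theorem 1.1]; see also [2, Theorem 1.2]). *If $a\ge b\ge c>0$ and $c(a+b)\le ab$, then $\omega(a,b,c)=a+b$ over $\mathbb C$.*

Consequently, for fixed $t\ge1$ and $\eta>0$,
$$d\ge\ell^t,\quad \kappa=\lfloor\ell^{t/(t+1)}\rfloor\quad\Longrightarrow\quad\mathsf M(\kappa)=O(d\ell^{1+\eta}).\tag{1}$$

To see this, fix a large integer $z$ and a bilinear algorithm with at most $z^{t+1+\eta}$ multiplications for dimensions $\lceil z^t\rceil,z,\lceil z^{t/(t+1)}\rceil$. Recurse to depth $\lceil\log_z\ell\rceil$, rounding dimensions up at each step. The matrices at depth $i$ have $O(d\ell/z^{(t+1)i})$ entries. Summing over depths gives the time, and depth-first evaluation gives the space. Complex numbers are stored as pairs of reals.

## 3 MULTILEVEL SKETCHING HASHING

### 3.1 MOTIVATION, METHOD AND RESULTS

Normalize $\|A\|_F=1$. After the top $r$ directions are removed, the residual has squared spectral norm at most $1/r$. About $\ell^2/r$ sampled rows therefore estimate its covariance to within $1/\ell$. So the correction from rank $r$ to rank $2r$ needs only about $\ell^2/r$ rows.

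The difficulty is that these directions are unknown while the rows arrive. MLS stores products of sampled covariances with fixed Gaussian matrices, and it constructs the deflations at query time.

In Algorithm 1, each row comes with a *budget* $w_i>0$ that controls its sampling probabilities. A deletion repeats the identifier, row and budget of an earlier insertion. Surviving rows have distinct identifiers. The absolute constants $c_1,c_2$ are fixed in Section 3.3.

---

**Algorithm 1** MultiLevel Sketch (MLS)

**Input:** integers $4q\le k\le\ell$, updates $(i,a^i,w_i,\pm)$

1. Put $r_j=2^jk$. Let $J$ be the least index with $r_J\ge c_1\ell$, and put $\Lambda=c_2qJ^2$.
2. For $0\le j\le J$, draw independent standard Gaussian matrices $\Omega_j\in\mathbb R^{d\times8r_j}$ and $\Psi_j\in\mathbb R^{d\times32r_j}$. Let $\Psi_{-1}$ be empty. Set $Y_j=0$ and $Z_j=0$.
3. Independently draw two $q$-wise independent uniform hash functions $u,u':[N]\to[0,1)$.
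4. For each update and each $j$, with $p_{i0}=1$ and $p_{ij}=\min\{1,w_i/r_j\}$ for $j\ge1$:
   - if $u(i)<p_{ij}$, add $\pm(a^i)^T(a^i\Omega_j)/p_{ij}$ to $Y_j$;
   - if $u'(i)<p_{ij}$, add $\pm(a^i)^T(a^i[\Psi_{j-1},\Psi_j])/p_{ij}$ to $Z_j$.
5. At a query, let $Q_j$ be an orthonormal basis of the range of $Y_j$, and put $H_j=(Q_j^T\Psi_j)^\dagger Q_j^T$.
6. **Return** the matrix $\widehat C$ of Eq. (3) in factored form.

---

Let $A$ consist of the surviving rows, and put $C=A^TA$. Define
$$S_j=\sum_{i:\,u(i)<p_{ij}}(a^i)^Ta^i/p_{ij},$$
and define $S'_j$ in the same way from $u'$. Then $Y_j=S_j\Omega_j$, $Z_j=S'_j[\Psi_{j-1},\Psi_j]$, and $S_0=S_0'=C$.

Put $R_j=I-\Psi_jH_j$. For symmetric $S$, set $D_{-1}(S)=0$ and
$$D_j(S)=S-R_j^TSR_j=(S\Psi_j)H_j+H_j^T(S\Psi_j)^T-H_j^T(\Psi_j^TS\Psi_j)H_j.\tag{2}$$
This depends on $S$ only through $S\Psi_j$. The stored data therefore determine
$$\widehat C=\sum_{j=0}^J\big(D_j(S'_j)-D_{j-1}(S'_j)\big).\tag{3}$$

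For symmetric $M$, let $\operatorname{Trunc}(M)\in\mathbb R^{\ell\times d}$ have rows $\sqrt{\lambda}\,v^T$. Here $(\lambda,v)$ ranges over the $\ell$ largest positive eigenvalues of $M$ and their unit eigenvectors. Zero rows are added if there are fewer than $\ell$ positive eigenvalues.

For arbitrary insertion streams, Algorithm 2 removes a head and chooses the budgets online.

---

**Algorithm 2** MLS with head removal

**Input:** rows of $A$, integers $4q\le k\le\ell$, tolerance $\zeta>0$

1. Let $K$ be empty, put $F=\zeta$, and draw a standard Gaussian $G\in\mathbb R^{d\times8k}$.
2. For each block $X$ of $\ell$ consecutive rows (the last may be shorter):
   - (a) Let $U$ be an orthonormal basis of the range of $XG$. Emit the rows of $X-UU^TX$.
   - (b) Compute the singular values $s_i$ and right singular vectors $v_i$ of $[K;U^TX]$, and put $\theta=s_{2k+1}^2$. Replace $K$ by the rows $\sqrt{s_i^2-\theta}\,v_i^T$ for $i\le2k$. Emit the rows $\sqrt{\min\{s_i^2,\theta\}}\,v_i^T$ for all $i$.
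3. Whenever a row $e\ne0$ is emitted, add $\|e\|_2^2$ to $F$. Insert $e$ into Algorithm 1 with a new identifier and budget $\Lambda\ell^2\|e\|_2^2/F$.
4. **Return** $B=\operatorname{Trunc}(K^TK+\widehat C)$.

---

**Theorem 1 (MLS).** *Let $A\in\mathbb R^{n\times d}$ be arbitrary, $1\le k\le\ell$, and $\zeta>0$. Each of the following guarantees is achieved by a one-pass algorithm that uses $O(d\ell)$ space, returns $B\in\mathbb R^{\ell\times d}$, and fails with probability at most $\delta$.*

*(a) In expected time $\widetilde O\big((n/\ell+\ell/k)\,\mathsf M(k)\big)$,*
$$\|A^TA-B^TB\|_2\le\sigma_{\ell+1}^2(A)+\frac{T_k(A)+\zeta}{\ell}.\tag{4}$$

*(b) In expected time $\widetilde O\big(\operatorname{nnz}(A)+\sqrt{\ell\,\mathsf M(k)\operatorname{nnz}(A)}+\ell\,\mathsf M(k)/k\big)$, Eq. (4) holds with $\|A\|_F^2$ in place of $T_k(A)$.*

Substituting Eq. (1) gives the main running times.

**Corollary 1.** *Fix $t\ge1$ and $\eta>0$, and suppose $d\ge\ell^t$. Then Eq. (4) holds with $k=\lfloor\ell^{t/(t+1)}\rfloor$ in expected time*
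$$\widetilde O\Big(\big(nd+d\ell^{1+1/(t+1)}\big)\,\ell^\eta\Big).$$
*The guarantee of part (b) holds in expected time*
$$\widetilde O\Big(\operatorname{nnz}(A)+\big(\ell\sqrt{d\operatorname{nnz}(A)}+d\ell^{1+1/(t+1)}\big)\,\ell^\eta\Big).$$

**Remark 1.** Every $\ell$-row sketch has error at least $\sigma_{\ell+1}^2(A)$. Since $\sigma_{\ell+1}^2(A)\le T_k(A)/(\ell+1-k)$, the bound in Eq. (4) is at most $(3T_k(A)+\zeta)/\ell$ for $k\le\ell/2$. It is always at most $(2\|A\|_F^2+\zeta)/\ell$. The tolerance enters the time only logarithmically. For polynomially bounded entries it can be any inverse polynomial.

**Remark 2.** The choice $t=1$ is always allowed and gives the additive term $d\ell^{3/2}$. For $t\ge2$, cubic-time eigendecompositions suffice, since $\ell^3\le d\ell$. Passing below $d\ell^2$ does not depend on Fact 1: the earlier result $\omega(1,0.32,1)=2$ [24] already gives $d\ell^{1.68}$ in Theorem 1.

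We next allow deletions. Given $T>0$ with $T\ge T_k(A)$, put $\lambda_0=T/k$ and
$$\rho_i=\lambda_0\,a^i(C+\lambda_0I)^{-1}(a^i)^T\le\|a^i\|_2^2,\qquad\chi=\frac nT\max_i\rho_i.\tag{5}$$
The $\rho_i$ are scaled ridge leverage scores, and $\sum_i\rho_i\le k\lambda_0+T_k(A)\le2T$. So the coherence $\chi$ is $O(1)$ when the scores are comparable. For rows of equal norm, the choice $T=\|A\|_F^2$ gives $\chi\le1$.

**Theorem 2 (Deletions).** *Run Algorithm 1 on insertions and deletions with all budgets equal to $k$. Let $A\in\mathbb R^{n\times d}$ hold the surviving rows at a fixed query time, and let $T,\chi$ be as above. If $nk\ge\Lambda\chi\ell^2$, then with probability at least $1-\delta$ the matrix $B=\operatorname{Trunc}(\widehat C)$ satisfies*
$$\|A^TA-B^TB\|_2\le\sigma_{\ell+1}^2(A)+T/\ell .$$
*The space is $O(d\ell)$, and a query takes $\widetilde O(\ell\,\mathsf M(k)/k)$ time. An update with $s$ nonzero entries takes expected time $O((s+1)k\log\ell)$ without fast multiplication. With batching, it takes expected amortized time $\widetilde O(\mathsf M(k)/\ell)$.*

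**Remark 3.** The algorithm need not know $n$, $T$ or $\chi$, and the deleted rows are unrestricted. With $k=4q$, it spends polylogarithmic time per nonzero entry and needs $n\ge\chi\ell^2$ up to logarithmic factors. With $k=\max\{4q,\lfloor\sqrt\ell\rfloor\}$, it spends $\widetilde O(d\ell^\eta)$ per update and needs only $n\ge\chi\ell^{3/2}$ up to such factors.

MUSH applies these sketches to the centered data. It hashes along the top $r\le\ell$ right singular vectors $W\in\mathbb R^{d\times r}$ of $B$.

**Theorem 3 (MUSH).** *Theorems 1(a) and 2 hold with $A-\mu$ in place of $A$, at the same costs and without advance knowledge of $\mu$. Let $\xi$ be the second term of the respective error bound. On the same event,*
$$\|(A-\mu)(I-WW^T)\|_2^2\le\sigma_{r+1}^2(A-\mu)+\xi .$$

### 3.2 IMPLEMENTATION OF THE MULTILEVEL SKETCH

**Storage.** Since $\sum_jr_j=O(\ell)$, the matrices of Algorithm 1 occupy $O(d\ell)$ space. We realize $u,u'$ as random polynomials of degree less than $q$ modulo a prime $\pi\ge Nr_J$, divided by $\pi$. Each $p_{ij}$ is rounded up to a multiple of $1/\pi$, so the inclusion probabilities are exact. The error analysis needs only $p_{ij}\ge\min\{1,w_i/r_j\}$. In the time analysis, rounding adds at most $1/N$ to a budget, which does not affect our bounds.

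**Updates.** A sampled row with $s$ nonzero entries can be applied directly at level $j$ in time $O(sr_j)$. To batch updates, choose a width $b$ with $k\le b\le\ell$, and put $\mathsf m=\mathsf M(b)/\ell\ge d$. Each $Y_j$ and $Z_j$ gets a buffer of $\lceil\ell/(J+1)\rceil$ dense rows, for $O(d\ell)$ space in total.

A sampled row is applied directly if $sr_j\le\mathsf m$, and is buffered otherwise. A full buffer $X$, with diagonal matrix $D$ of signed weights, is flushed by adding $X^TD(X\Omega_j)$ to $Y_j$. The matrices $Z_j$ are treated in the same way. A flush costs $O((1+r_j/b)\mathsf M(b))$, which is $\widetilde O(\mathsf m+\mathsf mr_j/b)$ per buffered row.

Level $0$ therefore costs $\widetilde O(\min\{sk,\mathsf m\})$ per update. For $j\ge1$ we have $p_{ij}r_j\le w_i$ and $p_{ij}\le1$, so
$$p_{ij}\min\{sr_j,\mathsf m\}\le p_{ij}\sqrt{sr_j\mathsf m}\le\sqrt{sw_i\mathsf m}.$$
Summing over the $O(\log\ell)$ levels, the expected amortized cost of an update is
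$$\widetilde O\Big(1+\min\{sk,\mathsf m\}+\min\{\mathsf m,\sqrt{sw_i\mathsf m}\}+w_i\mathsf m/b\Big).\tag{6}$$

**Queries.** We first flush all buffers. Bases and pseudoinverses are computed from eigendecompositions of Gram matrices. Eqs. (2) and (3) give $\widehat C=VMV^T$, where $V=[Z_0,\dots,Z_J,H_0^T,\dots,H_J^T]$ has $O(\ell)$ columns. In Algorithm 2 we append $K^T$ to $V$. Orthonormalizing $V$ and diagonalizing the resulting core yields $B$.

These steps use $\widetilde O(1)$ products with dimensions $O(\ell),O(\ell),O(d)$. A query thus takes $O(d\ell)$ space and time
$$\widetilde O(\ell\,\mathsf M(b)/b).\tag{7}$$

### 3.3 ERROR ANALYSIS

We rely on two standard concentration results.

**Fact 2** (Matrix Bernstein [21]). *Let $M_i$ be independent, symmetric, mean-zero $d\times d$ matrices with $\|M_i\|_2\le\beta$ and $\|\sum_i\mathbb EM_i^2\|_2\le\sigma^2$. For all $y\ge0$,*
$$\mathbb P\Big(\big\|\textstyle\sum_iM_i\big\|_2>\sqrt{2\sigma^2y}+\beta y\Big)\le2de^{-y}.$$

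**Fact 3** ([9]; [13, Propositions 10.1 and 10.3]). *Let $G$ be a standard Gaussian matrix with $m$ columns, and let $y\ge0$. Each of the following fails with probability at most $e^{-y^2/2}$.*

- *If $G$ has $r\le m$ rows, then $\sigma_r(G)\ge\sqrt m-\sqrt r-y$.*
- *For a fixed matrix $X$, $\|XG\|_2\le\|X\|_F+(\sqrt m+y)\|X\|_2$.*

We also use the elementary implication
$$\sigma_i(X')\le\sigma_i(X)\ \text{ for all }i\quad\Longrightarrow\quad\|X'\|_F^2\le r\|X'\|_2^2+T_r(X).\tag{8}$$
The next three lemmas put known arguments in the forms we need.

**Lemma 1.** *Let $x_i\in\mathbb R^{1\times d}$ be fixed, and let $\xi_i$ be $q$-wise independent Bernoulli variables with means $p_i>0$. Suppose that $\|\sum_ix_i^Tx_i\|_2\le v$, and that $\|x_i\|_2^2/p_i\le\beta$ whenever $p_i<1$. With probability at least $1-de^{-q}$,*
$$\Big\|\sum_i(\xi_i/p_i-1)\,x_i^Tx_i\Big\|_2\le6\big(\sqrt{q\beta v}+q\beta\big).$$

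*Proof.* Call the sum $M$, and first assume full independence. Terms with $p_i=1$ vanish. Every other term has norm at most $\beta$ and second moment $\preceq\beta x_i^Tx_i$.

By Fact 2, $\|M\|_2$ is stochastically dominated by $\sqrt{2\beta vy}+\beta y$, where $y$ is $\ln(2d)$ plus a standard exponential variable. Since $(\mathbb Ey^q)^{1/q}\le2q$,
$$\mathbb E\operatorname{Tr}M^q\le d\,\mathbb E\|M\|_2^q\le d\,\big(2\sqrt{q\beta v}+2q\beta\big)^q .$$
The trace is a polynomial of degree at most $q$ in the $\xi_i$, so its mean is the same under $q$-wise independence. As $q$ is even, Markov's inequality gives the claim. □

**Lemma 2.** *Let $Q$ have at most $m/4$ orthonormal columns, let $G\in\mathbb R^{d\times m}$ be standard Gaussian, and put $R=I-G(Q^TG)^\dagger Q^T$. For fixed $X$, write $X_\perp=X(I-QQ^T)$. With probability at least $1-2e^{-m/32}$,*
$$\|XR\|_2^2\le52\big(\|X_\perp\|_2^2+\|X_\perp\|_F^2/m\big).$$

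*Proof.* The matrix $Q^TG$ is standard Gaussian and almost surely has full row rank. Hence $Q^TR=0$, and
$$XR=X_\perp R=X_\perp-(X_\perp G)(Q^TG)^\dagger Q^T .$$
Fact 3 with $y=\sqrt m/4$ gives $\|(Q^TG)^\dagger\|_2\le4/\sqrt m$ and $\|X_\perp G\|_2\le\|X_\perp\|_F+\frac54\sqrt m\|X_\perp\|_2$. Therefore
$$\|XR\|_2\le6\|X_\perp\|_2+4\|X_\perp\|_F/\sqrt m.$$
The Cauchy–Schwarz inequality finishes the proof. □

**Lemma 3.** *Fix $X$, and let $G\in\mathbb R^{d\times8r}$ be standard Gaussian. Let $U$ and $Q$ be orthonormal bases of the ranges of $XG$ and $X^TXG$. With probability at least $1-2e^{-r/4}$,*
$$\|X(I-QQ^T)\|_2^2\le\|(I-UU^T)X\|_2^2\le52\,T_r(X)/r$$
*and $\|(I-UU^T)X\|_F^2\le53\,T_r(X)$.*

*Proof.* The columns of $X^TU$ lie in the range of $Q$. So $X(I-QQ^T)=(I-UU^T)X(I-QQ^T)$, which gives the first inequality.

Let $R$ be the matrix of Lemma 2 built from $G$ and the top $\min\{2r,d\}$ right singular vectors of $X$. Since $(I-UU^T)XG=0$, we have $(I-UU^T)X=(I-UU^T)XR$. Thus
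$$\|(I-UU^T)X\|_2^2\le52\Big(\sigma_{2r+1}^2(X)+\frac{T_{2r}(X)}{8r}\Big)\le\frac{52\,T_r(X)}r .$$
The Frobenius bound follows from Eq. (8). □

The main estimate is the following.

**Lemma 4.** *Let $T>0$ satisfy $T\ge T_k(A)$, and define $\rho_i$ by Eq. (5). Suppose the budgets are independent of the randomness of Algorithm 1, and $w_i\ge\Lambda\ell^2\rho_i/T$ for every surviving row. With probability at least $1-\delta/2$,*
$$\|C-\widehat C\|_2\le\frac T{110\,\ell}.$$

*Proof.* Set $c_0=22000$ and $c_1=220c_0$, and take $c_2$ sufficiently large in terms of these. Put $\lambda_j=T/r_j$ and $\tau=T/(\Lambda\ell^2)$. We have $r_j\le2c_1\ell$, and the hypothesis gives
$$\rho_i/p_{ij}\le\tau r_j\quad\text{whenever }p_{ij}<1.\tag{9}$$
For any orthogonal projector $\Pi$, inserting $(C+\lambda_0I)^{-1/2}(C+\lambda_0I)^{1/2}$ between $a^i$ and $\Pi$ gives
$$\|a^i\Pi\|_2^2\le\rho_i\big(1+\|A\Pi\|_2^2/\lambda_0\big).\tag{10}$$

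*Step 1: each sample is a coarse approximation.* Write $S_j=X_j^TX_j$, where $X_j$ holds the rescaled sampled rows. We claim that
$$C\preceq2S_j+\lambda_jI\quad\text{and}\quad T_{r_j}(X_j)\le2T.\tag{11}$$
This is immediate for $j=0$, so let $j\ge1$.

Put $x_i=a^i(C+\lambda_jI)^{-1/2}$. The matrix $\lambda(C+\lambda I)^{-1}$ increases with $\lambda$, so $\|x_i\|_2^2\le\rho_i/\lambda_j$. By Eq. (9), Lemma 1 applies with $v=1$ and $\beta=\tau r_j/\lambda_j$. Here $q\beta\le4c_1^2/c_2$, so the deviation is at most $1/2$. Hence $S_j\succeq C-\frac12(C+\lambda_jI)$, which is the first claim.

Let $\Pi_*$ project onto the orthogonal complement of the top $\min\{2k,d\}$ right singular vectors of $A$. Then $\|A\Pi_*\|_2^2\le\lambda_0$ and $\|A\Pi_*\|_F^2\le T$. Eq. (10) gives $\|a^i\Pi_*\|_2^2\le2\rho_i$.

Apply Lemma 1 to the scalars $\|a^i\Pi_*\|_2$, with $v=T$ and $\beta=2\tau r_j$. Since $q\beta\le4c_1T/c_2$, we obtain $\|X_j\Pi_*\|_F^2\le2T$. As $r_j\ge2k$, the second claim follows.

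*Step 2: the deflations control both the matrix and its rows.* Put $\Pi_j=I-Q_jQ_j^T$. The matrix $\Omega_j$ is independent of $X_j$, so Lemma 3 and Eq. (11) give $\|X_j\Pi_j\|_2^2\le104\lambda_j$. Using Eqs. (11), (8) and (10) in turn,
$$\|A\Pi_j\|_2^2\le209\lambda_j,\qquad\|A\Pi_j\|_F^2\le209k\lambda_j+T\le210T,\qquad\|a^i\Pi_j\|_2^2\le210\rho_i .$$
The matrix $\Psi_j$ is independent of $Q_j$ and has at least four times as many columns. Applying Lemma 2 to $A$ and to each of its rows gives
$$\|AR_j\|_2^2\le c_0\lambda_j,\qquad\|a^iR_j\|_2^2\le c_0\rho_i.\tag{12}$$

*Step 3: the corrections are accurate.* Put $\Delta_j=S'_j-C$, so that $\Delta_0=0$. Replacing every $S_j'$ by $C$ in Eq. (3) makes the sum telescope to $C-R_J^TCR_J$. By linearity,
$$\widehat C-C=-R_J^TCR_J+\sum_{j=1}^J\big(R_{j-1}^T\Delta_jR_{j-1}-R_j^T\Delta_jR_j\big).\tag{13}$$
By Eq. (12), the first term has norm at most $c_0T/r_J\le T/(220\ell)$.

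Condition on $u$ and on all the Gaussian matrices. This fixes the $R_j$ and leaves the distribution of $u'$ unchanged. For $h\in\{j-1,j\}$, apply Lemma 1 to $x_i=a^iR_h$. By Eqs. (9) and (12), we may take $\beta=c_0\tau r_j$ and $v=2c_0T/r_j$. The product $\beta v$ does not depend on the level, and
$$\|R_h^T\Delta_jR_h\|_2\le6c_0\big(\sqrt{2q\tau T}+q\tau r_j\big)\le\frac{6c_0T}{J\ell}\Big(\sqrt{\frac2{c_2}}+\frac{2c_1}{c_2}\Big).$$
For large $c_2$, these $2J$ terms sum to at most $T/(220\ell)$. Eq. (13) now gives the stated bound.

We used Lemma 1 at most $4J$ times, and Lemmas 2 and 3 at most $(J+1)(N+2)$ times. Since $k\ge4q$, the total failure probability is $O(J(N+d))e^{-q}\le\delta/2$. □

It remains to pass to $\ell$ rows. Suppose that $M$ is symmetric, $\|A^TA-M\|_2\le\varepsilon$, and $B=\operatorname{Trunc}(M)$. By Weyl's inequality, every discarded eigenvalue of $M$ lies in $[-\varepsilon,\sigma_{\ell+1}^2(A)+\varepsilon]$. Therefore
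$$\|A^TA-B^TB\|_2\le\sigma_{\ell+1}^2(A)+2\varepsilon.\tag{14}$$

*Proof of Theorem 1.* If $k<4q$, replace $k$ by $4q$. This multiplies $\mathsf M(k)$ by $O(q)$ and does not increase $T_k(A)$.

(a) Run Algorithm 2. Let $E$ stack the emitted rows, of which there are at most $11\ell$ per block. Steps 2(a) and 2(b) each split a Gram matrix exactly, so
$$A^TA=K^TK+E^TE.\tag{15}$$

We first bound $\|E\|_F^2$. Apply Lemma 3 to each block and take a union bound. With probability at least $1-\delta/2$, step 2(a) emits total squared norm at most $53\sum_XT_k(X)$. This is at most $53T_k(A)$, because the rows of $A_k$ give every block an approximation of rank at most $k$.

For step 2(b) we use the FD argument [11]. Let $E'$ stack the rows emitted there. Each execution contributes a Gram matrix of norm at most $\theta$ and trace at least $2k\theta$. Hence $2k\|E'\|_2^2\le\|E'\|_F^2$. Also $E'^TE'\preceq A^TA$, so Eq. (8) gives
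$$\|E'\|_F^2\le\tfrac12\|E'\|_F^2+T_k(A).$$
Altogether, $\|E\|_F^2\le55\,T_k(A)$.

Condition on $G$, which fixes $E$ and the budgets. Put $T=\zeta+\|E\|_F^2$. The running value $F$ never exceeds $T$, and $\rho_i\le\|e^i\|_2^2$. So Lemma 4 applies to $E$, and Eq. (15) gives
$$\|A^TA-(K^TK+\widehat C)\|_2\le\frac{\zeta+55T_k(A)}{110\,\ell}\le\frac{T_k(A)+\zeta}{2\ell}.$$
Eq. (14) now proves Eq. (4).

For the time, let $F_i$ be the value of $F$ after the $i$-th insertion, with $F_0=\zeta$. Eq. (15) ensures $\|E\|_F\le\|A\|_F$ for every $G$, so
$$\sum_iw_i=\Lambda\ell^2\sum_i\frac{F_i-F_{i-1}}{F_i}\le\Lambda\ell^2\ln\Big(1+\frac{\|A\|_F^2}\zeta\Big)=\widetilde O(\ell^2).\tag{16}$$
Each block needs $O(1)$ products of cost $O(\mathsf M(k))$ and $O(1)$ eigendecompositions of order $O(k)$. These fit in $O(d\ell)$ space. With $b=k$, Eqs. (6), (7) and (16) bound the remaining expected time by $\widetilde O((n+\ell^2/k)\mathsf m)$. This is the claimed bound.

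(b) Run Algorithm 1 with base rank $4q$ and batch width $b=k$. Insert the nonzero rows of $A$ directly, with budgets chosen as in step 3 of Algorithm 2, and return $\operatorname{Trunc}(\widehat C)$. Lemma 4 with $T=\zeta+\|A\|_F^2$ and Eq. (14) give the error.

If row $i$ has $s_i$ nonzero entries, the Cauchy–Schwarz inequality and Eq. (16) give
$$\sum_i\sqrt{s_iw_i\mathsf m}\le\Big(\mathsf m\operatorname{nnz}(A)\sum_iw_i\Big)^{1/2}=\widetilde O\Big(\sqrt{\ell\,\mathsf M(k)\operatorname{nnz}(A)}\Big).$$
The other terms of Eqs. (6) and (7) total $\widetilde O(\operatorname{nnz}(A)+\ell\,\mathsf M(k)/k)$. □

*Proof of Theorem 2.* A deletion cancels its insertion exactly. The hypothesis $nk\ge\Lambda\chi\ell^2$ says that $k\ge\Lambda\ell^2\rho_i/T$ for every surviving row. Lemma 4 and Eq. (14) give the error.

A direct update has expected cost $O(q+J+s\sum_jp_{ij}r_j)=O((s+1)k\log\ell)$. The batched update and query costs are Eqs. (6) and (7) with $b=w_i=k$. □

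*Proof of Theorem 3.* For insertions, use the online centering of [15]. Feed Algorithm 2 the rows $\sqrt{(i-1)/i}\,(a^i-\mu_{i-1})$ for $i\ge2$, where $\mu_{i-1}$ is the mean of the preceding rows. Their Gram matrix equals $(A-\mu)^T(A-\mu)$, so Theorem 1(a) applies.

With deletions, the probabilities $p_{ij}$ do not depend on the rows. For each sample, also maintain $\nu_j=\sum1/p_{ij}$ and $y_j=\sum a^i/p_{ij}$ over its members. Level $0$ supplies $\mu=y_0/\nu_0$. The sampled Gram matrix of the centered rows is
$$S_j-y_j^T\mu-\mu^Ty_j+\nu_j\mu^T\mu,$$
and likewise for $S'_j$. So at query time we can convert the state to that of $A-\mu$ in $O(d\ell)$ operations, and Theorem 2 applies.

In both cases, the matrix $M$ passed to $\operatorname{Trunc}$ is within $\xi/2$ of the centered Gram matrix. On the orthogonal complement of $W$, its Rayleigh quotients are at most the larger of zero and its $(r+1)$-st eigenvalue. By Weyl's inequality, this is at most $\sigma_{r+1}^2(A-\mu)+\xi/2$. Adding the approximation error $\xi/2$ proves the last claim. □

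## 4 COMPARISONS

The comparisons below are analytical. The constants in our proofs and in fast multiplication are large, and we report no experiments.

### 4.1 COMPARISONS WITH EARLIER SKETCHES

Table 1 lists one-pass methods with $O(d\ell)$ space and error of order $T_k(A)/\ell$. To compare on equal terms, we also give the earlier methods the best rectangular products. The fourth and fifth rows are our estimates, obtained from Eq. (1) and the bound $\omega(1,t,1)\le1+t+1/(4t)$ of [23].

**Table 1.** Time on dense input with $d=\ell^t$, omitting logarithmic and $\ell^\eta$ factors.

| Method | Time | Rank $k$ in the error |
|---|---|---|
| FD [16, 11] | $nd\ell$ | $\ell/2$ |
| FFD [5], for $n\ge(\ell d)^{3/2}$ | $nd+n\ell^2$ | $0$ |
| Huang [14] | $ndk+d\ell^3$ | $k$ |
| FD with fast products | $nd\ell^{1/(4t)}$ | $\ell/2$ |
| Huang with fast products | $nd+d\ell^{2+1/(4t)}$ | $\ell^{t/(t+1)}$ |
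| **Corollary 1** | $nd+d\ell^{1+1/(t+1)}$ | $\ell^{t/(t+1)}$ |

For example, let $n=d=\ell^{3/2}$. Corollary 1 takes about $\ell^3$ time, which is the size of the input. The best other entry is $\ell^{19/6}$. More generally, for $n\ge d$ as in [5], taking $t=\sqrt2$ gives almost linear time for every $\ell\le d^{1/\sqrt2}$. When the larger rank $\ell/2$ is required, Theorem 1(a) matches the fourth row.

### 4.2 COMPARISONS WITH ROW-OPERATION ALGORITHMS

A *row program* starts with the list of rows of $A$. Each step appends a linear combination of two vectors already in the list, at cost $d$. The choice of vectors and coefficients may depend on $A$ in any way and is free. The model includes sampling, Hadamard transforms, and FD shrinking with schoolbook products.

**Theorem 4.** *Fix $\gamma\ge1$. For all sufficiently large $\ell$ and all $n,d\ge100\gamma\ell\ln\ell$, there is a matrix $A\in\mathbb R^{n\times d}$, with $\max_i\|a^i\|_2^2\le2\|A\|_F^2/n$, that has the following property. Suppose the rows of $B$ lie in the span of at most $\gamma\ell$ vectors of a row program, and*
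$$\|A^TA-B^TB\|_2\le\gamma\|A\|_F^2/\ell .$$
*Then the program has more than $\ell^2/(10^4\gamma^2\ln\ell)$ steps.*

We count sign patterns, as in [1]. The tool is Warren's theorem [25], in the form of [17, Theorem 6.2.1]: for $p\ge v\ge2$, any $p$ real polynomials of degree at most $D$ in $v$ variables have at most $(50Dp/v)^v$ sign patterns.

*Proof.* Put
$$h=\lfloor50\gamma\ell\ln\ell\rfloor,\qquad g=\Big\lfloor\frac{\ell^2}{100\gamma^2h}\Big\rfloor,\qquad m=\lfloor\gamma\ell\rfloor,\qquad z=\Big\lfloor\frac{\ell^2}{10^4\gamma^2\ln\ell}\Big\rfloor .$$
For large $\ell$ we have $1\le g\le h$ and $\ell^2/(200\gamma^2)\le hg\le\ell^2/(100\gamma^2)$.

For $X\in\{\pm1\}^{h\times g}$, let $A_X=[I_h,\,X/\sqrt g,\,0]\in\mathbb R^{h\times d}$. Form $A$ from $f=\lfloor n/h\rfloor$ copies of $A_X/\sqrt f$, padded with zero rows. Then $A^TA=A_X^TA_X$, $\|A\|_F^2=2h$, and the condition on row norms holds.

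Suppose every $X$ admits an accurate program with at most $z$ steps. We may pad it to exactly $z$ steps and $m$ selected vectors. These vectors are the rows of $SA_X$ for some $S\in\mathbb R^{m\times h}$.

Consider the block of $A^TA$ that equals $X/\sqrt g$. The corresponding block of $B^TB$ is $S^TV/\sqrt g$ for some $V\in\mathbb R^{m\times g}$. Accuracy implies
$$\|X-S^TV\|_F^2\le g\|X-S^TV\|_2^2\le g^2(2\gamma h/\ell)^2\le hg/25 .$$
So $X$ differs from the sign pattern of $S^TV$ in at most $hg/25$ entries.

We now count these patterns. Put $v=2z+mg$, which is at most $hg$ for large $\ell$. The operands and selected vectors can be chosen in at most $(h+1+z)^{2z+m}\le\ell^{2v}$ ways. For each choice, the $hg$ entries of $S^TV$ are polynomials of degree at most $z+1$ in $v$ variables, namely the step coefficients and the entries of $V$. By Warren's theorem they have at most $\ell^{4v}$ sign patterns.

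The binary entropy of $1/25$ is below $1/4$, so each pattern is close to at most $2^{hg/4}$ matrices $X$. Hence $2^{hg}\le\ell^{6v}2^{hg/4}$, which forces $6v\ln\ell\ge hg/2$. But
$$6v\ln\ell=12z\ln\ell+6mg\ln\ell\le0.24\,hg+0.13\,hg,$$
a contradiction. □

**Remark 4.** Row programs therefore cost $\Omega(d\ell^2/\log\ell)$, even when decoding from $O(\ell)$ stored vectors is free. Corollary 1 is polynomially faster whenever $n\le\ell^{2-\Omega(1)}$. Also, the direct updates in Theorem 2 use an expected $O(k\log\ell)$ row operations per row. At that cost, and in the range of Theorem 4, the requirement that $nk$ be of order $\ell^2$ is necessary in this model up to logarithmic factors.

## 5 CONCLUSION

We reduced the additive cost of one-pass covariance sketching in $O(d\ell)$ space to $d\ell^{3/2+\eta}$, and further when $d$ is large. This is below a barrier that holds for all row programs. The same sketch supports deletions and centering, and so it speeds up the training bound for sketching-based hashing.

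Several questions remain. Our time bound is not almost linear for dense streams with $n\ll\ell^{1+1/(t+1)}$, or for all sparse inputs. The almost linear guarantee covers ranks up to $\ell^{t/(t+1)}$, short of the full range of FD. With deletions, the guarantee depends on the coherence of the surviving rows.
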